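# Convergence of on-line parameter estimation in Bayesian networks: the critical learning-rate exponent is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies on-line EM for discrete Bayesian networks with missing values and hidden variables, when the cases are independent and identically distributed. We prove that if the learning rates are $O(t^{-\alpha})$ with $\alpha>1/2$, then the learned joint distribution, hidden variables included, converges almost surely. The network need not be identifiable or correctly specified, and its parameters may approach the boundary. The exponent is sharp: on a three-node network with one deterministic table, rates of order $t^{-1/2}$ oscillate forever. The main step is a general theorem on stochastic gradient methods. For a locally Lipschitz subanalytic objective and sub-Gaussian martingale noise, almost every bounded run converges to a single point whenever $\alpha>1/2$. To our knowledge, earlier general results required $\alpha>2/3$, even for analytic objectives.

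## 1 Introduction

A Bayesian network in use sees a stream of partially observed cases, and it is natural to let it learn from them. Bauer, Koller and Singer [2] derived update rules for this task, including an on-line form of EM with a learning rate. They left open whether the on-line rules converge and how the rate should be chosen.

Convergence of the likelihood does not settle these questions. With hidden variables, maxima often form continua, and equally likely networks can answer the same query differently. The standard analysis of on-line EM, due to Cappé and Moulines [4], shows that the iterates approach the *set* of stationary points, provided that they stay away from the boundary. It does not exclude endless drift along that set, and it does not cover probabilities that tend to zero.

The first difficulty is shared by stochastic gradient methods in general. Łojasiewicz [12] proved that bounded gradient flows of analytic functions converge. For noisy steps of size $\eta_t=t^{-\alpha}$, Tadić [14] obtained convergence when $\alpha>3/4$, and Dereich and Kassing [6] when $\alpha>2/3$. These results allow more general noise than ours. The value $2/3$ is a natural limit for arguments that bound the total length of the drift: noise typically keeps the gradient at size $\sqrt{\eta_t}$, which makes that length about $\sum_t\eta_t^{3/2}$. For nonsmooth objectives, Davis et al. [5] showed that accumulation points are critical, and Lai and Song [10] proved convergence without noise for rates of order $1/t$. To our knowledge, the range $1/2<\alpha\le2/3$ was open even for polynomial objectives. It contains the value $0.6$ used in the experiments of [4].

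We close this range. In Section 2 we show that on-line EM stabilizes itself on i.i.d. cases, and that it is noisy gradient ascent on a set that may be singular. In Section 3 we construct Lipschitz vector fields against which such a process can be tested.

In Section 4 we use these fields to prove an energy inequality for Lipschitz subanalytic objectives. Over a window of total learning rate $\tau$, noise of level $\delta\le\tau$ costs only $O(\delta^{1-\varepsilon}\tau^{\varepsilon})$ in the objective, for any $\varepsilon>0$. The usual step-by-step estimate charges $O(\delta\tau)$. Convergence of bounded runs under sub-Gaussian noise follows for all $\alpha>1/2$.

In Section 5 we return to networks. We prove convergence of the joint distribution, describe the limit, and show that $1/2$ cannot be lowered. Section 6 lists what remains open.

## 2 The framework

### 2.1 The update rules

We use the notation of [2]. The nodes $X_1,\dots,X_n$ take finitely many values and are listed with parents before children. The parameter $\theta_{ijk}$ is $P(X_i=x_i^k\mid \mathbf{Pa}_i=\mathbf{pa}_i^j)$, and the vector $\theta_{ij}$ is a *row*.

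The cases $\mathbf y_1,\mathbf y_2,\dots$ are drawn independently from an arbitrary distribution $\pi$ on partial assignments. A case is *possible* if $\pi_{\mathbf y}>0$. The expected log-likelihood is
$$L(\theta)=\sum_{\mathbf y}\pi_{\mathbf y}\log P_\theta(\mathbf y).$$
The initial vector $\theta^1$ may contain zeros, but it must give positive probability to every possible case.

Each rate $\eta_t\in(0,1/2]$ may depend on the history before step $t$. We assume that, for constants $A$ and $\alpha>0$,
$$\eta_t\le At^{-\alpha}.\tag{1}$$
For a single case, Equation (11) of [2] reads
$$\theta^{t+1}_{ijk}=\theta^t_{ijk}+\frac{\eta_t}{\hat P_{ij}}\Big(P_{\theta^t}(x_i^k,\mathbf{pa}_i^j\mid\mathbf y_t)-\theta^t_{ijk}P_{\theta^t}(\mathbf{pa}_i^j\mid\mathbf y_t)\Big).\tag{2}$$
We use this form because the simplified display in Section 6 of [2] does not preserve row sums. Rows whose parent configuration has probability zero are *frozen*, that is, left unchanged. We treat three normalizers.

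**(i)** $\hat P_{ij}=\max\{P_{\theta^t}(\mathbf{pa}_i^j),\,2\eta_tP_{\theta^t}(\mathbf{pa}_i^j\mid\mathbf y_t)\}$. This is the choice of [2], with a guard against negative entries. We will see that the guard acts only finitely often.

**(ii)** $\hat P_{ij}=(1-\eta_t)P_{\theta^t}(\mathbf{pa}_i^j)+\eta_tP_{\theta^t}(\mathbf{pa}_i^j\mid\mathbf y_t)$. This gives the divergence-based update of Amid and Warmuth [1]. If the parents of every node are pairwise adjacent, as in naive Bayes models and latent trees, it is also the on-line EM algorithm of [4].

**(iii)** $\hat P_{ij}=1$.

In all three cases, $\frac12P_{\theta^t}(\mathbf{pa}_i^j)\le\hat P_{ij}\le1$. Each new row is a convex combination of the old row, with positive weight, and a posterior distribution. The parameters therefore stay legal and keep their pattern of zeros.

### 2.2 Noise and stability

We call an adapted sequence $\zeta_t\in\mathbb R^d$ *sub-Gaussian noise* if, for some constant $\sigma$ and all $u$,
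$$E[e^{u\cdot\zeta_t}\mid\text{past}]\le e^{\sigma^2|u|^2/2}.$$
Bounded martingale differences qualify. *Block* $m$ consists of the steps $2^m\le t<2^{m+1}$, and we write $\bar\eta_m=A2^{-\alpha m}$.

**Lemma 1:** For sub-Gaussian noise and rates satisfying (1), almost surely, for all large $m$ and every interval $I$ of steps in block $m$,
$$\Big|\sum_{t\in I}\eta_t\zeta_t\Big|^2\le m^2\bar\eta_m\Big(\bar\eta_m+\sum_{t\in I}\eta_t\Big).$$

**Proof:** Fix $I$, a coordinate, and an integer $1\le r\le2^m$. If $\sum_I\eta_t\le r\bar\eta_m$, then $\sum_I\eta_t^2\le r\bar\eta_m^2$. By the exponential supermartingale bound, the probability that this happens while the chosen coordinate exceeds $m\bar\eta_m\sqrt{r/d}$ in absolute value is at most $2e^{-m^2/(2d\sigma^2)}$. There are at most $d\,8^m$ choices. Apply Borel–Cantelli and take $r=\lceil\sum_I\eta_t/\bar\eta_m\rceil$. ∎

Individual parameters may tend to zero, but the probabilities of possible cases cannot.

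**Lemma 2:** For each normalizer and each $\alpha>0$, almost surely $\inf_tP_{\theta^t}(\mathbf y)>0$ for every possible $\mathbf y$.

**Proof:** Let $\mathbf a$ be a complete assignment of positive probability, and let $\theta_i(\mathbf a)$ be the entry that it selects at node $i$. Suppose that $\prod_{i'<i}\theta^t_{i'}(\mathbf a)\ge B>0$. The selected parent configuration then has probability at least $B$, so (2) gives
$$\theta^{t+1}_i(\mathbf a)\ge(1-2\eta_t/B)\,\theta_i^t(\mathbf a)+\eta_tP_{\theta^t}(\mathbf a\mid\mathbf y_t).\tag{3}$$
If $\sum_t\eta_t<\infty$, induction on $i$ bounds all these entries away from zero.

Otherwise, cut time into epochs of total rate between $1$ and $2$. Apply Lemma 1 to $\mathbf 1[\mathbf y_t=\mathbf y]-\pi_{\mathbf y}$. The part of an epoch lying in block $m$ contributes a deviation of at most $m\sqrt{\bar\eta_m(\bar\eta_m+2)}$, which is summable in $m$. Hence the steps with $\mathbf y_t=\mathbf y$ have total rate at least $\pi_{\mathbf y}/2$ in every late epoch. If $M$ is the number of complete assignments, each late epoch thus has a completion $\mathbf a$ of $\mathbf y$ with
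$$\sum_{t\in\text{epoch}}\eta_tP_{\theta^t}(\mathbf a\mid\mathbf y_t)\ge\pi_{\mathbf y}/(2M).$$

Take $nM+1$ consecutive late epochs. The same $\mathbf a$ serves for $n$ of the first $nM$. Define constants
$$b_i=\frac{\pi_{\mathbf y}}{2M}\exp\Big(-\frac{8(nM+1)}{b_1\cdots b_{i-1}}\Big).$$
We claim that $\theta_i^t(\mathbf a)\ge b_i$ from the end of the $i$th selected epoch through the last of the $nM+1$ epochs. This follows by induction from (3), with $B=b_1\cdots b_{i-1}$, because $1-2\eta_t/B\ge e^{-4\eta_t/B}$ for large $t$. So $P_{\theta^t}(\mathbf y)\ge b_1\cdots b_n$ throughout every sufficiently late epoch. ∎

### 2.3 The rules as gradient ascent

We call a set or function *tame* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of real analytic functions to compact boxes.

A *landscape* consists of a bounded tame set $X\subset\mathbb R^d$, a tame Lipschitz function $f:X\to\mathbb R$, and a nonempty bounded tame set $G\subset X\times\mathbb R^d$ of pairs (point, gradient). We require the chain rule
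$$\frac{d}{ds}f(x(s))=g(s)\cdot x'(s)\tag{4}$$
along every tame $C^1$ curve $(x(s),g(s))$ in $G$. This is a version of the conservative fields of Bolte and Pauwels [3]. The set $X$ need not be closed or smooth.

To express (2) in these terms, we use the complete-data Fisher metric, as in Titterington's recursion [15]. For (i) and (ii), set
$$\phi(\theta)=\big(2\sqrt{P_\theta(\mathbf a)}\big)_{\mathbf a},\qquad W_{ij}(\theta)=P_\theta(\mathbf{pa}_i^j).$$
For (iii), set $\phi(\theta)=(2\sqrt{\theta_{ijk}})_{ijk}$ and $W_{ij}=1$. On rows that are not frozen, let
$$U_{ijk}(\theta,\mathbf y)=\frac{P_\theta(x_i^k,\mathbf{pa}_i^j\mid\mathbf y)-\theta_{ijk}P_\theta(\mathbf{pa}_i^j\mid\mathbf y)}{W_{ij}(\theta)},\qquad \bar U(\theta)=\sum_{\mathbf y}\pi_{\mathbf y}U(\theta,\mathbf y).$$
Let $\Theta_b$ consist of the parameter vectors that have the same zeros and frozen rows as $\theta^1$ and give probability at least $b$ to every possible case. Zero entries and frozen rows are omitted from the formulas below.

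**Lemma 3:** If $b>0$ and $\Theta_b$ is nonempty, then the pairs $(\phi(\theta),d\phi_\theta[\bar U(\theta)])$ for $\theta\in\Theta_b$, with $f(\phi(\theta))=L(\theta)$, form a landscape. For large $t$, uniformly in $\theta^t\in\Theta_b$,
$$\theta^{t+1}_{ijk}/\theta^t_{ijk}=1+\eta_tU_{ijk}(\theta^t,\mathbf y_t)/\theta^t_{ijk}+O(\eta_t^2),\tag{5}$$
$$\phi(\theta^{t+1})=\phi(\theta^t)+\eta_t\,d\phi_{\theta^t}[U(\theta^t,\mathbf y_t)]+O(\eta_t^2).\tag{6}$$

**Proof:** On $\Theta_b$, conditioning on a possible case multiplies any probability by at most $1/b$. Hence $|U_{ijk}|/\theta_{ijk}\le1/b$. For the same reason, the guard in (i) is inactive once $2\eta_t\le b$, and $\hat P_{ij}=W_{ij}(1+O(\eta_t))$. This proves (5). Each coordinate of $\phi$ is twice the square root of a product of at most $n$ entries. So (6) follows, and $d\phi[U]$ is bounded.

For directions $u,v$ whose rows sum to zero,
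$$d\phi[u]\cdot d\phi[v]=\sum_{ijk}W_{ij}\,u_{ijk}v_{ijk}/\theta_{ijk}.$$
For (iii) this is immediate. For (i) and (ii), cross terms between nodes vanish because the score of each node has mean zero given the earlier nodes. Therefore
$$d\phi[U(\theta,\mathbf y)]\cdot d\phi[v]=\sum_{ijk}P_\theta(x_i^k,\mathbf{pa}_i^j\mid\mathbf y)\frac{v_{ijk}}{\theta_{ijk}}=d\log P_\theta(\mathbf y)[v].$$
Since $\theta$ is a smooth function of $\phi(\theta)$ on $\Theta_b$, averaging over $\mathbf y$ gives (4). Finally, $P_\theta(\mathbf y)$ is a polynomial in $\phi(\theta)$, and the logarithm is used only on $[b,1]$. Thus all the objects are tame and $f$ is Lipschitz. ∎

## 3 Test fields

Gradients can change abruptly near singular points. We therefore look for Lipschitz vector fields $v$ for which $v\cdot g$ is nearly constant. The idea comes from the theory of Lipschitz stratifications [13], which Lai and Song [10] applied to subgradient sequences. We obtain our fields from a selection theorem instead.

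### 3.1 Tools

We use the following standard facts; see [7] for the first three.

**(T1)** Sets defined by first-order formulas from tame sets are tame. From a tame family of nonempty sets, one can choose a point of each as a tame function of the parameter.

**(T2)** A tame set has a finite cylindrical decomposition into $C^1$ cells, on each of which finitely many given tame functions are $C^1$ and of constant sign. A tame subset of $\mathbb R^r$ with empty interior has a closure of dimension less than $r$. Countable tame sets are finite.

**(T3)** A tame function of one variable has Puiseux expansions at $0^+$ and $+\infty$, with rational exponents, which can be differentiated term by term. In particular, it grows at most polynomially.

**(T4)** A Hausdorff limit of members of a tame, uniformly bounded family of compact sets is tame [11].

We also use the finiteness principle of Fefferman and Shvartsman [8]. Set $N=2^d$.

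**(FS)** There is $\gamma=\gamma(d)\ge1$ with the following property. Attach a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $N$ points has a $\Lambda$-Lipschitz selection, then the whole space has a $\gamma\Lambda$-Lipschitz selection.

We apply (FS) only to finite spaces. There we may allow distinct points at distance zero, by adding a small constant to their distances and to all others, and then letting it tend to zero.

### 3.2 Fields at every scale

Fix a landscape. For $\lambda=(x^\circ,c^\circ,a,b)$ with $a,b>0$, define a rescaled landscape $(f_\lambda,G_\lambda)$ by
$$x\mapsto(x-x^\circ)/a,\qquad f\mapsto(f-c^\circ)/b,\qquad g\mapsto(a/b)g.$$
It also satisfies (4).

Let $p=(x_0,c_0)$ and $q=(w,\omega)$ be arbitrary elements of $\mathbb R^d\times\mathbb R$. We say that $q$ is *$\Lambda$-admissible at $p$ for $\lambda$* if, for all $(x_1,g_1),\dots,(x_N,g_N)\in G_\lambda$, there are vectors $v_i$ with
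$$|v_i-w|\le\Lambda|x_i-x_0|,\qquad |v_i\cdot g_i-\omega|\le\Lambda|f_\lambda(x_i)-c_0|,\qquad |v_i-v_j|\le\Lambda|x_i-x_j|.\tag{7}$$
The first two conditions confine $v_i$ to a compact convex set. By (FS), such vectors then exist for any finite number of pairs, with $\gamma\Lambda$ in the third condition.

**Lemma 4:** For every tame $C^1$ curve $p:[0,1]\to\mathbb R^{d+1}$ there is $\Lambda$ such that, for every $\lambda$, the vector $p'(s)$ is $\Lambda$-admissible at $p(s)$ for some $s$.

**Proof:** Suppose not. By (T1) we can tamely choose $\lambda(\Lambda)$, and pairs $(x_i,g_i)(s,\Lambda)\in G_{\lambda(\Lambda)}$, for which (7) has no solution. Write $p(s)=(x_0(s),c_0(s))$. Let $\psi$ range over the coordinates of $x_i-x_j$ for $0\le i<j\le N$, and over the functions $f_\lambda(x_i)-c_0$.

By (T2) there is a strip $J\times[\Lambda_0,\infty)$, with $J$ a closed interval of positive length, on which the chosen functions are $C^1$ and each of $\psi$, $\partial_s\psi$ and $|\partial_s\psi|-\Lambda|\psi|$ has constant sign.

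If $|\partial_s\psi|\le\Lambda|\psi|$ held for every $\psi$, then $v_i=\partial_sx_i$ would solve (7), by the chain rule. So some $\psi$ satisfies $|\partial_s\psi|>\Lambda|\psi|$ throughout the strip. It is not identically zero there, and hence never zero. The ratio of its values at the two ends of $J$, taken in the appropriate order, is at least $e^{\Lambda|J|}$. This ratio is a tame function of $\Lambda$, contradicting (T3). ∎

Let $Q$ be the closed ball of radius $4$ about the origin of $\mathbb R^{d+1}$. Define
$$\mathcal B_\lambda=\{(p,q):p\in Q,\ |q|\le1,\ q\text{ is 1-admissible at }p\text{ for }\lambda\}.$$
These sets form a tame family. They are nonempty because $q=0$ is always admissible.

**Lemma 5:** Suppose that the closures of $\mathcal B_{\lambda_k}$ converge to $\mathcal B$ in the Hausdorff metric. Let $V_p$ be the span of $\{q:(p,q)\in\mathcal B\}$. Then $Q$ has a finite partition into $C^1$ submanifolds $S$ such that $T_pS\subset V_p$ for all $p\in S$.

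**Proof:** By (T4), the relation $q\in V_p$ is tame. Consider a tame $C^1$ curve $p:[0,1]\to Q$. Lemma 4 gives $\Lambda$ and points $s_k$ with $(p(s_k),p'(s_k)/\Lambda)\in\mathcal B_{\lambda_k}$, where we take $\Lambda\ge\max|p'|$. At an accumulation point $s$ of the $s_k$, we have $p'(s)\in V_{p(s)}$.

We now partition any tame subset of $Q$, by induction on its dimension. Finite sets need no argument. Otherwise, decompose the set into cells, and parameterize a cell by a tame $C^1$ diffeomorphism $\Psi$ from an open subset of $\mathbb R^r$. The set of $u$ with $\partial_i\Psi(u)\notin V_{\Psi(u)}$ contains no segment in the $i$th coordinate direction, by the preceding paragraph. Its closure therefore has dimension less than $r$. Removing the images of these closures leaves a submanifold of the required kind. Apply the induction hypothesis to the removed part. ∎

### 3.3 Fields that point uphill

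The next lemma takes the place of the Łojasiewicz inequality. Its proof adapts Kurdyka's argument [9] of differentiating along a curve of worst points.

**Lemma 6:** For each $f^\star\in\mathbb R$ there are $\Lambda>0$ and $\kappa,h_0\in(0,1)$ with the following property. For $0<h<h_0$ and any finitely many $(x_i,g_i)\in G$, there are vectors $v_i$ with
$$|v_i|\le h^{\kappa-1},\qquad |v_i\cdot g_i-1|\le\frac\Lambda h|f(x_i)-f^\star+h|,\qquad |v_i-v_j|\le\frac\Lambda h|x_i-x_j|.\tag{8}$$

**Proof:** By (FS), it suffices to treat $N$ pairs and then multiply $\Lambda$ by $\gamma$. Given $(\Lambda,h)$, say that an $N$-tuple *fails at* $R$ if the last two conditions have no solution with all $|v_i|\le R$. Let $R(\Lambda,h)$ be the supremum of the $R\in[0,1/h]$ at which some tuple fails, or zero if there is none. Choose tamely a tuple $(x_i,g_i)(\Lambda,h)$ that fails at $R(\Lambda,h)/2$ whenever $R(\Lambda,h)>0$.

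Let $\psi$ range over the coordinates of $x_i-x_j$ and the functions $f(x_i)-f^\star+h$. For fixed $\Lambda$, either $\psi$ vanishes for all small $h$, or $h\,\partial_h\psi/\psi$ tends to a rational number as $h\to0$. As $\Lambda$ varies, these limits form a countable tame set, which is finite. Fix $\Lambda$ larger than all their absolute values.

For small $h$ we now have $|\partial_h\psi|\le(\Lambda/h)|\psi|$. By the chain rule, $v_i=-\partial_hx_i$ satisfies the last two conditions of (8). The curves $x_i$ are bounded, so (T3) gives $|v_i|=O(h^{\kappa'-1})$ for some $\kappa'\in(0,1)$. By the choice of tuple, $R(\Lambda,h)\le2\max_i|v_i|$. With $\kappa=\kappa'/2$, it follows that $R(\Lambda,h)<h^{\kappa-1}\le1/h$ for small $h$. Thus no tuple fails at $h^{\kappa-1}$. ∎

## 4 Convergence properties

We first work deterministically, measuring time by accumulated learning rate. A *path* is a right-continuous step function $s\mapsto(x(s),g(s))\in G$ with finitely many pieces, defined on a compact interval. Its noise is $z(s)=x(s)-\int^sg$.

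For a window $[s,t]$, we write $\tau=t-s$, and $\Delta x,\Delta z,\Delta f$ for the increments of $x$, $z$ and $f(x)$. The path has *noise level* $\delta>0$ if, on every window,
$$|\Delta z|^2\le\delta(\tau+\delta).$$
There is a constant $H\ge1$, depending only on the landscape, such that every such path satisfies
$$|g|\le H,\qquad|\Delta x|+|\Delta f|\le H(\tau+\delta).\tag{9}$$

Fix $\varepsilon\in(0,1/4)$. Our goal is the inequality
$$\frac{|\Delta x|^2}{2\tau}\le\Delta f+\mu\tau^\varepsilon\qquad\text{on all windows with }\tau\ge\delta,\tag{10}$$
with $\mu$ of order $\delta^{1-\varepsilon}$. We first show that (10), even with a larger $\mu$, lets us integrate Lipschitz fields along the path. We then use these integrals to bound the best $\mu$.

### 4.1 Integrating along a path

The following estimate is a form of Young's integration argument [16].

**Lemma 7:** Suppose that a path of noise level $\delta$ satisfies (10) with $\mu\ge\delta^{1-\varepsilon}$. Let $|v(r)-v(r')|\le\Lambda|x(r)-x(r')|$ for all $r,r'$. Then on any window $[s,t]$ with $\tau\ge\delta$,
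$$\Big|\int_s^tv\cdot g\,dr-v(s)\cdot(\Delta x-\Delta z)\Big|\le C_0\Lambda\,\tau\,(|\Delta f|+\mu\tau^\varepsilon),$$
where $C_0$ depends only on $H$ and $\varepsilon$.

**Proof:** Put $E=\tau(|\Delta f|+\mu\tau^\varepsilon)$. Divide the window into $2^l$ intervals $J$ of length $\tau_l=2^{-l}\tau$, for $l=0,\dots,l^*$, where $\delta\le\tau_{l^*}<2\delta$. Summing (10) and the noise bound over one level gives
$$\sum_J|\Delta_Jx|^2\le2\tau_l(\Delta f+2^l\mu\tau_l^\varepsilon)\le2^{1-l\varepsilon}E,\qquad \sum_J|\Delta_Jz|^2\le2\delta\tau\le2^{1-l\varepsilon}E.$$
Since $\int_Jg=\Delta_Jx-\Delta_Jz$, we also have $\sum_J|\int_Jg|^2\le2^{3-l\varepsilon}E$.

Let $R_l=\sum_Jv(\min J)\cdot\int_Jg$. By Cauchy–Schwarz, $|R_l-R_{l-1}|\le4\Lambda2^{-l\varepsilon}E$. By (9), $R_{l^*}$ differs from $\int_s^tv\cdot g$ by at most $3\Lambda H^2\delta\tau\le3\Lambda H^2E$. Finally, $R_0=v(s)\cdot(\Delta x-\Delta z)$. Summing the geometric series proves the lemma. ∎

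### 4.2 The energy inequality

**Theorem 1:** For every landscape and every $\varepsilon\in(0,1/4)$ there is $K$ such that every path of noise level $\delta$ satisfies, on every window of length $\tau\ge\delta$,
$$\Delta f\ \ge\ \frac{|\Delta x|^2}{2\tau}-K\delta^{1-\varepsilon}\tau^\varepsilon.$$

**Proof:** Each path has a least valid constant, which is finite by (9). Suppose that these constants $K_k$ tend to infinity along a sequence of paths with noise levels $\delta_k$. Set $\mu_k=K_k\delta_k^{1-\varepsilon}$. On the $k$th path, choose a window of length $\tau_k\ge\delta_k$ with
$$\frac{|\Delta x|^2}{2\tau_k}-\Delta f\ge\frac12\mu_k\tau_k^\varepsilon.\tag{11}$$
The left side is at most $4H^2\tau_k$, so $\tau_k/\delta_k\to\infty$.

*Step 1: rescaling.* Set $b_k=\mu_k\tau_k^\varepsilon+|\Delta f|$ and $a_k=\sqrt{b_k\tau_k}$. Let $\lambda_k$ be the rescaling by $a_k,b_k$ that sends the first point of the window, and its value, to zero. Rescale time so that the window becomes $[0,1]$. Write $x_k,g_k,c_k$ for the rescaled point, gradient and value.

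Since $a_k/b_k=\tau_k/a_k$, the new noise is the old noise divided by $a_k$, up to a constant. Since $b_k\ge K_k\delta_k$, its increments tend to zero uniformly. By (9), so do the increments of $x_k$ and $c_k$ on windows shorter than $\delta_k/\tau_k$. On all other windows, (10) gives
$$|x_k(t)-x_k(s)|^2\le2(t-s)\big(c_k(t)-c_k(s)+(t-s)^\varepsilon\big).\tag{12}$$
As $|c_k(1)|\le1$, it follows for large $k$ that $-1\le c_k\le2$ and $|x_k|^2\le6$. Thus $(x_k,c_k)$ stays in $Q$.

Pass to a subsequence to which Lemma 5 applies. Then take limits along a fixed free ultrafilter, so that every bounded sequence has a limit. Let $p(s)=(x(s),c(s))$ be the pointwise limit of $(x_k(s),c_k(s))$, and let $\beta=\lim\mu_k\tau_k^\varepsilon/b_k$. The limit satisfies (12) for all $s<t$. In particular, $x$ is $\frac12$-Hölder, and $c(t)\ge c(s)-(t-s)^\varepsilon$. Our normalization and (11) give
$$\beta+|c(1)|=1,\qquad \tfrac12|x(1)|^2-c(1)\ge\tfrac12\beta.\tag{13}$$

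*Step 2: testing the limit.* Fix $s<t$, and put $\Omega=|c(t)-c(s)|+(t-s)^\varepsilon$. Let $q=(w,\omega)$ satisfy $(p(s),q)\in\mathcal B$, and approximate this pair by elements of $\mathcal B_{\lambda_k}$. By (7) and (FS), there are fields $v_k$ along the rescaled paths that are $\gamma$-Lipschitz in $x_k$ and satisfy
$$v_k(s)\to w,\qquad|v_k(r)\cdot g_k(r)-\omega|\le|c_k(r)-c(s)|+o(1),$$
uniformly in $r$.

For $r\in[s,t]$, the bounds of Step 1 on $[s,r]$ and $[r,t]$ give $|c_k(r)-c(s)|\le\Omega+o(1)$. Hence $\int_s^tv_k\cdot g_k$ is within $(t-s)\Omega+o(1)$ of $\omega(t-s)$. By Lemma 7, applied to the original path and then rescaled, the same integral is within $C_0\gamma(t-s)\Omega+o(1)$ of $w\cdot(x(t)-x(s))$. Taking limits and then linear combinations, we obtain for every $q=(w,\omega)\in V_{p(s)}$ a constant $C_q$, independent of $t$, such that
$$|w\cdot(x(t)-x(s))-\omega(t-s)|\le C_q(t-s)\big(|c(t)-c(s)|+(t-s)^\varepsilon\big).\tag{14}$$

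*Step 3: the limit satisfies $c(1)\ge|x(1)|^2$.* Suppose not, and put $u=x(1)$. For small $\rho>0$, the function
$$\psi(s)=c(s)-2u\cdot x(s)+(|u|^2+\rho)s$$
has $\psi(1)<0=\psi(0)$. It also satisfies $\psi(t)\ge\psi(s)-C(t-s)^\varepsilon$ for $s<t$ and some constant $C$. For each level $\ell\in(\psi(1),0)$, let $s_\ell=\inf\{s:\psi(s)\le\ell\}$. The last inequality, applied on either side of $s_\ell$, shows that $\psi(s_\ell)=\ell$. The map $\ell\mapsto s_\ell$ is strictly decreasing.

Some submanifold $S$ from Lemma 5 contains $p(s_\ell)$ for uncountably many $\ell$. All but countably many of these levels are continuity points of $\ell\mapsto s_\ell$ and are limits from below of other such levels. Choosing one, we obtain times $t_j\downarrow s$ with
$$p(t_j),p(s)\in S,\qquad\psi(t_j)<\psi(s),\qquad\psi(t_j)\to\psi(s).$$
Since $x$ is continuous, $p(t_j)\to p(s)$.

Normalize the vectors $(x(t_j)-x(s),\,c(t_j)-c(s),\,t_j-s)$ to unit length, and pass to a limit $(w,\omega,\sigma)$. Then $(w,\omega)\in T_{p(s)}S\subset V_{p(s)}$. By (14),
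$$w\cdot(x(t_j)-x(s))-\omega(t_j-s)=o(t_j-s),\tag{15}$$
and hence $|w|^2=\omega\sigma$. If $\sigma=0$, then $w=0$, and (15) forces $\omega=0$. This is impossible for a unit vector, so $\sigma>0$.

The inequalities $\psi(t_j)<\psi(s)$ give $\omega-2u\cdot w+(|u|^2+\rho)\sigma\le0$. Multiplying by $\sigma$ yields
$$|w-\sigma u|^2+\rho\sigma^2\le0,$$
a contradiction. Thus $c(1)\ge|x(1)|^2\ge0$.

The second relation in (13) now gives $\beta+c(1)\le0$, contradicting the first. ∎

### 4.3 Stochastic gradient methods

Theorem 1 controls the motion once the objective is close to its limit. Lemma 6 controls the motion before that. Together they give the following result.

**Theorem 2:** Fix a landscape, sub-Gaussian noise $\zeta_t$, and rates satisfying (1) with $\alpha\ge1/2$. Consider the event that, for all large $t$,
$$(x_t,g_t)\in G,\qquad x_{t+1}=x_t+\eta_t(g_t+\zeta_t)+O(\eta_t^2).$$
Almost surely on this event:

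(a) $f(x_t)$ converges to a limit $f^\star$.

(b) If $\alpha>1/2$, then $x_t$ converges.

(c) If $\alpha<1$ and $\eta_t=\Theta(t^{-\alpha})$, then $|f(x_t)-f^\star|=O(t^{\alpha-1+\varepsilon})$ for every $\varepsilon>0$.

**Proof:** Fix an outcome for which Lemma 1 holds, and fix $\varepsilon\in(0,1/4)$. Constants $C$ may depend on both, but not on the block index $m$, which is always taken large.

Let the path hold $(x_t,g_t)$ for a time $\eta_t$. On a window in block $m$, the increment $\Delta z$ consists of a sum of terms $\eta_t\zeta_t$, a sum of terms $O(\eta_t^2)$, and end effects of size $O(\bar\eta_m)$. We have $\bar\eta_m\tau\le2^m\bar\eta_m^2\le A^2$. Lemma 1 therefore gives $|\Delta z|^2\le Cm^2\bar\eta_m(\tau+\bar\eta_m)$. So block $m$, including its right endpoint, is a path of noise level $\delta_m=2^{-(\alpha-\varepsilon)m}$ and length at most $2^m\delta_m$.

Take $K\ge2H$ in Theorem 1, and set $\nu_m=K2^{\varepsilon m}\delta_m$. On windows in block $m$,
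$$|\Delta x|^2\le2\tau(\Delta f+\nu_m)\ \text{ if }\tau\ge\delta_m,\qquad|\Delta x|+|\Delta f|\le\nu_m\ \text{ otherwise}.\tag{16}$$
Thus $f$ falls by at most $\nu_m$ within block $m$. The $\nu_m$ decay geometrically and $f$ is bounded, which proves (a). Moreover, the gap $h(s)=f^\star-f(x(s))$ is at least $-C\nu_m$ in block $m$.

*Windows with a nearly constant gap.* Take $\Lambda,\kappa,h_0$ from Lemma 6; the gap is eventually below $h_0$. Choose $\rho\in(0,1/4)$ with $(2+3C_0)\Lambda\rho\le1/2$. Consider a window in block $m$ that starts with gap $h\ge\nu_m/\rho$, and on which the gap stays within $2\rho h$ of $h$.

Lemma 6 supplies a field along this window with $v\cdot g\ge1-2\Lambda\rho$. If $\tau\ge\delta_m$, Lemma 7 gives
$$(1-2\Lambda\rho)\tau\le h^{\kappa-1}(|\Delta x|+|\Delta z|)+3C_0\Lambda\rho\,\tau.$$
By (16) and the noise bound, $\tau\le Ch^{\kappa-1}\sqrt{\tau(|\Delta f|+\nu_m)}$. Consequently,
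$$\tau\le Ch^{2\kappa-2}(|\Delta f|+\nu_m),\qquad|\Delta x|\le Ch^{\kappa-1}(|\Delta f|+\nu_m).\tag{17}$$
Both bounds also hold when $\tau<\delta_m$.

*Cutting a block into windows.* Cut any time interval within block $m$ from left to right, as follows. If the current gap $h$ is at least $\nu_m/\rho$, run until the gap first drops to $(1-\rho)h$ or below, or until the interval ends. By (16), the gap rises by at most $\nu_m\le\rho h$, and its jumps are no larger. So (17) applies. If instead $h<\nu_m/\rho$, run to the end of the interval. This procedure produces $O(m)$ windows.

Let $\Phi(h)=\max(h,0)^\kappa$, and let $h'$ be the gap at the end of a window. For a window of the first kind, $|\Delta f|\le h-h'+2\nu_m$. Concavity gives $\kappa h^{\kappa-1}(h-h')\le\Phi(h)-\Phi(h')$, and $h^{\kappa-1}\nu_m\le\nu_m^\kappa$. For a window of the second kind, the gap is $O(\nu_m)$ in absolute value throughout, and we use (16). In both cases, with one fixed constant $C_1$,
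$$|\Delta x|\le C_1\big(\Phi(h)-\Phi(h')\big)+C\big(\nu_m^\kappa+\sqrt{2^m\delta_m\nu_m}\big).$$

If $\alpha>1/2$, choose $3\varepsilon<2\alpha-1$. Then $2^m\delta_m\nu_m=K2^{(1-2\alpha+3\varepsilon)m}$ decays geometrically. Summing over windows, for $s$ in block $m_0$ and every $t>s$,
$$|x(t)-x(s)|\le C_1\Phi(h(s))+C\sum_{m\ge m_0}m\big(\nu_m^\kappa+\sqrt{2^m\delta_m\nu_m}\big).$$
The right side tends to zero as $m_0\to\infty$, which proves (b).

For (c), set $h_m=(K/\rho)2^{(\alpha-1+2\varepsilon)m}$. Since $\alpha\ge1/2$, we have $h_m\ge\nu_m/\rho$. By (17), a window starting with gap $h\ge h_m$ has length at most $C/h$. The starting gaps decrease geometrically, so these windows have total length $O(1/h_m)=o(2^{(1-\alpha)m})$. Block $m$ has length of order $2^{(1-\alpha)m}$, so the gap drops below $h_m$ within it. By (16), the gap is then $O(h_m)$ in absolute value throughout block $m+1$. As $\varepsilon$ is arbitrary, (c) follows. ∎

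The theorem applies directly to ordinary stochastic gradient and subgradient descent.

**Corollary 1:** Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and tame on every ball. For example, $f$ may be real analytic, or locally Lipschitz and semialgebraic. Let
$$x_{t+1}=x_t-\eta_t(g_t+\zeta_t),$$
where $g_t$ lies in the Clarke subdifferential $\partial f(x_t)$, $\zeta_t$ is sub-Gaussian noise, and the rates satisfy (1) with $\alpha>1/2$. Almost surely, if $(x_t)$ is bounded, then it converges. If also $\sum_t\eta_t=\infty$, its limit $x^\star$ satisfies $0\in\partial f(x^\star)$.

**Proof:** For such $f$, and any absolutely continuous curve $x(s)$, we have $(f\circ x)'=g\cdot x'$ for almost every $s$ and all $g\in\partial f(x(s))$ [5, Theorem 5.8]. Hence $-f$ and the graph of $-\partial f$ form a landscape over each ball. Apply Theorem 2 to the balls of integer radius.

The series $\sum_t\eta_t\zeta_t$ converges almost surely, so $\sum_t\eta_tg_t$ converges too. If $\sum_t\eta_t=\infty$, the $\eta$-weighted averages of the $g_t$ tend to zero. Since $\partial f$ is upper semicontinuous with compact convex values, $0\in\partial f(x^\star)$. ∎

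## 5 On-line parameter estimation

We can now answer the convergence question for the update rule (2).

**Theorem 3:** Consider any discrete Bayesian network, i.i.d. cases, and an initial vector with $L(\theta^1)>-\infty$. Run (2) with normalizer (i), (ii) or (iii), and with rates satisfying (1) for some $\alpha>1/2$. Almost surely:

(a) The joint distribution $P_{\theta^t}$ of all the nodes converges. With normalizer (iii), $\theta^t$ itself converges. With (i) or (ii), every row whose parent configuration has positive limiting probability converges.

(b) If $\sum_t\eta_t=\infty$, every accumulation point $\theta^\star$ satisfies the EM fixed-point equations
$$\sum_{\mathbf y}\pi_{\mathbf y}P_{\theta^\star}(x_i^k,\mathbf{pa}_i^j\mid\mathbf y)=\theta^\star_{ijk}\sum_{\mathbf y}\pi_{\mathbf y}P_{\theta^\star}(\mathbf{pa}_i^j\mid\mathbf y).$$

(c) If $\sum_t\eta_t=\infty$, all entries of $\theta^1$ are positive, and $\theta^t\to\theta^\star$, then no replacement of a single conditional probability table in $\theta^\star$ increases $L$.

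(d) If $\alpha<1$ and $\eta_t=\Theta(t^{-\alpha})$, then $L(\theta^t)$ is within $O(t^{\alpha-1+\varepsilon})$ of its limit, for every $\varepsilon>0$.

**Proof:** By Lemma 2, almost every run stays in $\Theta_b$ for some rational $b>0$. Fix $b$, and set
$$\zeta_t=\mathbf 1[\theta^t\in\Theta_b]\;d\phi_{\theta^t}\big[U(\theta^t,\mathbf y_t)-\bar U(\theta^t)\big].$$
These are bounded martingale differences. By Lemma 3, Theorem 2 applies to $x_t=\phi(\theta^t)$ on every run that stays in $\Theta_b$. This proves (a) and (d).

For (b), both sides vanish if $P_{\theta^\star}(\mathbf{pa}_i^j)=0$. Otherwise the row converges and $\bar U_{ijk}(\theta^t)\to\bar U_{ijk}(\theta^\star)$. By (5), the increment of $\theta_{ijk}$ is $\eta_t\bar U_{ijk}(\theta^t)$ plus a martingale term and an $O(\eta_t^2)$ term. The last two have convergent sums because $\sum_t\eta_t^2<\infty$. Since $\sum_t\eta_t=\infty$, we must have $\bar U_{ijk}(\theta^\star)=0$.

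For (c), regard $P_\theta(\mathbf y)$ as a polynomial that is linear in each table, and put
$$D_{ijk}=\nabla_{ijk}L-\sum_{k'}\theta_{ijk'}\nabla_{ijk'}L.$$
Then $\bar U_{ijk}/\theta_{ijk}=D_{ijk}/W_{ij}$. Suppose that $P_{\theta^\star}(\mathbf{pa}_i^j)>0$ and $D_{ijk}(\theta^\star)>0$. Taking logarithms in (5) and arguing as in (b) gives $\log\theta^t_{ijk}\to+\infty$, which is impossible. If instead $P_{\theta^\star}(\mathbf{pa}_i^j)=0$, all derivatives of $L$ in that row vanish. Thus $D_{ijk}(\theta^\star)\le0$ in every case. Since $L$ is concave in each table separately, these inequalities imply (c). ∎

In particular, the learned answer converges for every query whose evidence has positive limiting probability. This includes queries about nodes that are never observed. With more slowly decreasing rates, the conclusion fails.

**Theorem 4:** There are a network with three binary nodes, an initial vector with one deterministic table, and a distribution of cases with the following property. Take any of the three normalizers and any deterministic rates that satisfy (1) for some $\alpha>0$ and have $\sum_t\eta_t^2=\infty$. Then $P_{\theta^t}$ almost surely fails to converge. This covers $\eta_t=\frac12t^{-\alpha}$ for all $0<\alpha\le1/2$.

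**Proof:** Let $X_1,X_2$ be roots, equal to $1$ with probabilities $a,b\in(0,1)$, and let $X_3=X_1\wedge X_2$. The update preserves this deterministic table. Draw uniformly from the three cases $\{X_1=1\}$, $\{X_2=1\}$ and $\{X_3=0\}$.

At a root, all three normalizers equal $1$. The first case multiplies $1-a$ by $1-\eta_t$ and leaves $b$ unchanged. The second does the reverse. The third multiplies both $1-a$ and $1-b$ by $1-\eta_t+\eta_t/(1-ab)$. Therefore
$$S_t=\log\frac{1-a_t}{1-b_t}$$
has independent, symmetric, bounded increments, of variance $\frac23\log^2(1-\eta_t)$. These variances have infinite sum, so almost surely $\limsup S_t=+\infty$ and $\liminf S_t=-\infty$.

Suppose that $(a_t,b_t)$ converged. By Lemma 2, $1-a_tb_t$ stays away from zero, so the limit would not be $(1,1)$. Then $S_t$ would have a limit in $[-\infty,+\infty]$, a contradiction. ∎

## 6 Conclusion and future work

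For i.i.d. cases, we have located the critical learning-rate exponent of the on-line rule (2). Above $1/2$, the learned distribution converges in every discrete network. At or below $1/2$, it can oscillate forever. The positive result rests on an energy inequality for noisy gradient paths, which also gives convergence of bounded stochastic subgradient runs on subanalytic objectives with sub-Gaussian noise.

Several questions remain. We have not shown that $\sum_t\eta_t^2<\infty$ alone suffices. The constant in Theorem 1 comes from a compactness argument, and we have no bound for it in terms of the size of the network. Our description of the limit does not exclude saddle points. For normalizers (i) and (ii), we do not prove convergence of rows whose parent probability tends to zero. Finally, when some node has nonadjacent parents, the algorithm of [4] can differ from all three of our rules, and Theorem 3 does not cover it.

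## References

[1] E. Amid and M. K. Warmuth. Divergence-based motivation for online EM and combining hidden variable models. *UAI*, 2020. arXiv:1902.04107.

[2] E. Bauer, D. Koller, and Y. Singer. Update rules for parameter estimation in Bayesian networks. *UAI*, 1997. arXiv:1302.1519.

[3] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188, 2021.

[4] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71, 2009.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

[6] S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. *Journal of Machine Learning*, 3, 2024.

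[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

[8] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28, 2018.

[9] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.

[10] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

[11] J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Mathematica*, 10, 2004.

[12] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[13] A. Parusiński. Lipschitz stratification of subanalytic sets. *Annales scientifiques de l'École Normale Supérieure*, 27, 1994.

[14] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 125, 2015.

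[15] D. M. Titterington. Recursive parameter estimation using incomplete data. *Journal of the Royal Statistical Society B*, 46, 1984.

[16] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.
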